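# Privacy without Independent Noise: Optimal Guarantees for the Slicing Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The slicing mechanism of Greenewald, Yu, Wang and Xu publishes $m$ noisy $k$-dimensional random projections of a dataset in $\mathbb R^d$. Their main theorem certifies $(\epsilon,\delta)$-differential privacy, for $\epsilon\le1$, at a noise level of order $(\sqrt{mkL}+L)/(\epsilon\sqrt d)$, where $L=\ln(1/\delta)$. We show that the factor $\sqrt L$ can be removed from the leading term by randomly flipping signs in the output. The flips leave the joint law of every pair of slices exactly unchanged, so the training loss and its gradient keep their means and covariances. More generally, we determine the noise needed to preserve every $r$ slices, up to universal constants, for all $2\le r\le m$. The original mechanism is the case $r=m$. For $r=1,2$ we also find the exact optimal $\epsilon$ in the limit of many slices. This limit is finite as $\delta\to0$, whereas the privacy cost of the original mechanism diverges.

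## 1 Introduction

One way to train a generative model with differential privacy (DP) is to privatize the data once and treat all optimization as post-processing. Greenewald, Yu, Wang and Xu [1] do this by releasing noisy projections of the records onto $m$ random $k$-dimensional slices. The generator then minimizes an average of $m$ divergence estimates, one per slice.

With noise variance $\sigma^2$ and $\mu^2=mk/(d\sigma^2)$, the budget certified by their main theorem is at least

$$\mu^2/2+\mu\sqrt{2\ln(1/\delta)}. \tag{1}$$

Better accounting cannot remove the dependence on $\delta$, because the noise is independent across all slices. The training loss, however, reads one slice at a time. Its mean depends only on the laws of single slices, and its variance only on the laws of pairs. This suggests a question:

> *How private can a release be if every $r$ of its slices are distributed exactly as in the slicing mechanism?*

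We call such a release *$r$-faithful*, and we answer the question with matching upper and lower bounds. The projections, the noise level, the data domain and the adjacency relation are those of [1]. Only the dependence between slices changes.

Our contributions are as follows.

- For $2\le r\le m$, $\epsilon\le1$ and $\delta\le(\epsilon/10)^4$, the least noise level of an $r$-faithful $(\epsilon,\delta)$-DP mechanism is
$$\sigma\asymp\frac{\sqrt{mk\min(r,L)}+\sqrt{rkL}+L}{\epsilon\sqrt d},\qquad L=\ln(1/\delta)$$
(Theorem 1). At $r=m$ this is the rate of [1]. At $r=2$ it is smaller by a factor of order $\sqrt L$ once $m\ge L^2$.
- The rate is attained by an explicit algorithm that runs the original mechanism and then flips signs.
- For $r=2$ and many slices, the optimal budget tends to $\ln\big(1+\mu/\mathbb E(G-\mu)_+\big)$, where $G\sim\mathcal N(0,1)$ (Theorem 2). This replaces (1).
- For $r=1$, the same formula holds with a smaller $\mu$, which stays below $1/\sigma$ for every limiting ratio $mk/d$ (Theorem 3).

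### Additional Related Work

Noisy slices were introduced to private learning by Rakotomamonjy and Ralaivola [2]. The analysis in [1] accounts for publishing the projections, and we know of no later improvement of its rate. Rosenblatt, Witter and Musco [3] privatize sliced moments, which is a different release. Wei, Bienstock and Polychroniadou [4] study the asymptotic optimality of Gaussian noise among additive mechanisms. Our mechanisms lie outside that class, since the dependence between slices varies with the data.

Correlating randomized responses is a known idea in local privacy. Bun, Nelson and Stemmer [5] approximate $m$ independent randomized responses to within $\beta$ in total variation, at a pure-DP cost proportional to $\sqrt{m\ln(1/\beta)}$. Ohrimenko, Wirth and Wu [6] obtain a common bias of order $\epsilon/\sqrt m$ in each bit. We need exact $r$-wise laws with unequal biases, and the optimal dependence on $r$.

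Our limiting constant is the privacy cost of the optimized Gaussian form of PrivUnit [7], introduced by Asi, Feldman and Talwar [8]. They proved that PrivUnit is optimal for unbiased mean estimation under pure local DP. What is new here is that exactly Gaussian, pairwise independent slices cost asymptotically no more than this.

Our proofs borrow Riesz products with imaginary argument from Salem and Zygmund [9], and an interpolation norm from Montgomery-Smith [10]. They also use the half-integer nodes of the classical proof of Bernstein's inequality [11] and the square-root factorization from the matrix mechanism [12].

Appendix A proves the privacy guarantees, and Appendix B proves the lower bounds.

## 2 Preliminaries and Problem Setup

We write $|\cdot|$ for the Euclidean norm. Throughout, $G$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

### 2.1 Differential Privacy

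As in [1], a dataset is a matrix $\mathbf X\in\mathbb R^{n\times d}$ whose rows have norm at most $1$.

**Definition 1.** Two datasets are *adjacent* if they differ in one row, by a vector of norm at most $1$. A mechanism $\mathcal A$ is *$(\epsilon,\delta)$-DP* if
$$\Pr(\mathcal A(\mathbf X)\in E)\le e^\epsilon\Pr(\mathcal A(\mathbf X')\in E)+\delta$$
for all adjacent $\mathbf X,\mathbf X'$ and all events $E$.

If the two outputs have densities $p,p'$, the condition reads $\int(p-e^\epsilon p')_+\le\delta$. It holds whenever $p\le e^\epsilon p'$ outside an event of $p$-probability at most $\delta$.

### 2.2 The Slicing Mechanism

Put
$$m'=mk,\qquad \tau=\sigma\sqrt d,\qquad L=\ln(1/\delta).$$
Let $\mathbf U=(\theta_1,\dots,\theta_m)\in\mathbb R^{d\times m'}$ have independent $\mathcal N(0,1/d)$ entries, with blocks $\theta_s\in\mathbb R^{d\times k}$. Independently, let $\mathbf V\in\mathbb R^{n\times m'}$ have independent $\mathcal N(0,\sigma^2)$ entries. The slicing mechanism is $\mathcal M(\mathbf X)=(\mathbf U,\mathbf{XU}+\mathbf V)$.

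Theorem 1 of [1] states that $\mathcal M$ is $(\epsilon,\delta)$-DP with

$$\epsilon=\frac{m'\alpha}{2(\tau^2-\alpha(\alpha-1))}+\frac{L}{\alpha-1}\qquad\text{whenever }\alpha>1,\ \alpha(\alpha-1)<\tau^2. \tag{2}$$

Dropping $\alpha(\alpha-1)$ from the denominator and minimizing over $\alpha$ gives (1).

## 3 Main Results

We first define faithfulness and give a way to achieve it. We then state the optimal privacy guarantees.

### 3.1 Faithful Mechanisms

For $\mathbf O\in\mathbb R^{n\times m'}$, let $\mathbf O_s\in\mathbb R^{n\times k}$ be its $s$-th block of columns.

**Definition 2.** A mechanism with output $(\mathbf U,\mathbf O)$ is *$r$-faithful* if, for every dataset and every $S\subseteq[m]$ with $|S|\le r$, the law of $(\mathbf U,(\mathbf O_s)_{s\in S})$ is the same as under $\mathcal M$.

**Proposition 1.** For $j=1,\dots,r$, let $\ell_j=\frac1m\sum_s\ell_{j,s}(\mathbf U,\mathbf O_s)$, where the summands have finite $r$-th moments. Then $\mathbb E[\ell_1\cdots\ell_r\mid\mathbf U]$ is the same under every $r$-faithful mechanism.

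Indeed, each term of the expanded product involves at most $r$ slices. At a fixed generator parameter and fixed training randomness, the loss of [1] and the coordinates of its gradient are averages of this form. A $2$-faithful mechanism therefore preserves their means and covariances.

The only $m$-faithful mechanism is $\mathcal M$. Its exact privacy curve follows from a routine Gaussian calculation in the manner of [13], and serves as our baseline.

**Proposition 2.** Let $\alpha_*>1$ solve $\alpha_*(\alpha_*-1)=\tau^2$, and let $\Gamma_1,\Gamma_2$ be independent $\mathrm{Gamma}(m'/2,1)$ variables. Then $\mathcal M$ is $(\epsilon,\delta)$-DP if and only if
$$\delta\ge\mathbb E\big(1-e^{\epsilon-Z}\big)_+,\qquad Z=\frac{\Gamma_1}{\alpha_*-1}-\frac{\Gamma_2}{\alpha_*}.$$

### 3.2 Sign-Coupled Slicing Mechanism

Given real numbers $f_0,f_1,\dots$, define for a vector $b$ of any length
$$f(b)=\sum_S f_{|S|}\prod_{s\in S}b_s,$$
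where $S$ runs over all sets of coordinates.

**Definition 3.** A *sign rule of order $r$* is a nonnegative function on $\mathbb R^m$ of the form
$$F(u)=f(b_J)\prod_{s\notin J}(1+b_s),\qquad b_s=\tanh u_s.$$
Here $f_0=\dots=f_r=1$, and $J\subseteq[m]$ is a measurable function of $(|u_1|,\dots,|u_m|)$.

> **Algorithm 1** (sign-coupled slicing).
>
> **Input:** a dataset $\mathbf X$ and a sign rule $F$.
>
> 1. Draw $(\mathbf U,\mathbf O)=\mathcal M(\mathbf X)$.
> 2. Independently for each record $x$, with noisy slices $o_1,\dots,o_m\in\mathbb R^k$:
>    - compute $u_s=\langle\theta_s^Tx,o_s\rangle/\sigma^2$ for each $s$;
>    - draw $\xi\in\{\pm1\}^m$ with probability $2^{-m}F(\xi_1u_1,\dots,\xi_mu_m)$;
>    - replace each $o_s$ by $\xi_so_s$.
>
> **Output:** $\mathbf U$ and the modified $\mathbf O$.

Lemma 1 shows that a rule of order $r$ gives a well-defined $r$-faithful mechanism. Our main theorem says that a suitable rule is optimal among all such mechanisms.

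**Theorem 1.** Let $2\le r\le m$, $0<\epsilon\le1$ and $0<\delta\le10^{-4}$. Set
$$\Psi_r=\sqrt{m'\min(r,L)}+\sqrt{rkL}+L.$$

**(a)** If $\sigma\ge 30\Psi_r/(\epsilon\sqrt d)$, then Algorithm 1 with an explicit sign rule is $r$-faithful and $(\epsilon,\delta)$-DP. The signs of one record can be sampled in $O(rm)$ expected arithmetic operations.

**(b)** If $\delta\le(\epsilon/10)^4$ and some $r$-faithful mechanism is $(\epsilon,\delta)$-DP, then $\sigma\ge\Psi_r/(61\epsilon\sqrt d)$.

**Remark 1.** Part (b) allows any dependence between slices and between records. The case $r=m$ shows that (2) has the correct order for $\mathcal M$. Thus coupling the slices is necessary for any improvement of the rate. When $m\ge L^2$, the optimal noise is of order $\sqrt{m'\min(r,L)}/(\epsilon\sqrt d)$.

### 3.3 Exact Limits for Many Slices

Let $\epsilon_r^*$ be the infimum of the $\epsilon$ for which some $r$-faithful mechanism is $(\epsilon,\delta)$-DP. Define
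$$\mathcal E(\mu)=\ln\Big(1+\frac{\mu}{\mathbb E(G-\mu)_+}\Big),\qquad \mathbb E(G-\mu)_+=\varphi(\mu)-\mu\Phi(-\mu).$$
This function is continuous and strictly increasing from $0$ to $\infty$. The next two results do not require $\epsilon\le1$.

**Theorem 2.** Let $m,d\to\infty$ with $m'/(d\sigma^2)\to\mu^2$, where $0<\mu<\infty$ and $n,k$ vary arbitrarily. Suppose that $\delta\to0$ and $\ln(1/\delta)=o(\sqrt m)$. Then
$$\epsilon_2^*\longrightarrow\mathcal E(\mu),$$
and Algorithm 1 attains this limit.

In this regime the variable $Z$ of Proposition 2 converges in law to $\mathcal N(\mu^2/2,\mu^2)$. Hence the true budget of $\mathcal M$ tends to infinity.

If only single slices must be preserved, they can also share noise. Let $\|\cdot\|_*$ be the nuclear norm, and let $\mathrm{MP}_y$ be the Marchenko–Pastur law with ratio $y$ and mean one. When $m'/d\to\beta\in(0,\infty)$, the Marchenko–Pastur theorem gives
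$$\frac{\mathbb E\|\mathbf U\|_*}{\sqrt{dm'}}\longrightarrow\kappa(\beta):=\sqrt{\min(\beta,1)}\int\sqrt t\;d\mathrm{MP}_{\min(\beta,1/\beta)}(t).$$

**Theorem 3.** Fix $k,\sigma$ and $C>1$. Let $d\to\infty$ with $m'/d\to\beta\in(0,\infty)$ and $d^{-C}\le\delta=o(1/d)$. Then
$$\epsilon_1^*\longrightarrow\mathcal E\big(\kappa(\beta)/\sigma\big).$$

**Remark 2.** Jensen's inequality gives $\kappa(\beta)<\min(\sqrt\beta,1)$. The limit is therefore below $\mathcal E(1/\sigma)$ for every $\beta$, while (1) grows at least linearly in $\beta$.

## 4 Numerical Illustration

The table evaluates (1) and the limit in Theorem 2. The last column is a limiting value and does not certify privacy at any particular $m$.

| $\mu$ | (1), $\delta=10^{-5}$ | (1), $\delta=10^{-10}$ | $\mathcal E(\mu)$ |
|---|---|---|---|
| 0.25 | 1.23 | 1.73 | 0.63 |
| 0.5 | 2.52 | 3.52 | 1.26 |
| 1 | 5.30 | 7.29 | 2.57 |
| 2 | 11.60 | 15.57 | 5.47 |

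## 5 Final Remarks and Limitations

The factor $\sqrt{\ln(1/\delta)}$ in the privacy cost of slicing comes from independence among about $\ln(1/\delta)$ slices at once. With many slices, requiring independence only among a smaller number $r$ reduces it to order $\sqrt r$, and no further.

The constants in Theorem 1 are not optimized. That theorem alone improves numerically on (2) only for extremely small $\delta$, and the sharp constants of Theorems 2 and 3 are asymptotic. Our constructions use the bound on the row norms, which [1] assumes but does not need for (2). Finally, faithfulness preserves moments of the loss at fixed parameters. It need not preserve the law of a whole training trajectory, and we have run no training experiments.

## Appendix A. Privacy Analysis

For a record $x$, put $a=\mathbf U^Tx/\sigma$, with blocks $a_s\in\mathbb R^k$. Then $\tau a\sim\mathcal N(0,|x|^2I)$. Let $Y$ be the corresponding output row divided by $\sigma$. Under $\mathcal M$ we have $Y=a+V$ with $V\sim\mathcal N(0,I)$. Primes refer to an adjacent record $x'$.

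Our mechanisms treat the rows independently given $\mathbf U$, so it suffices to analyze one row. Densities in this appendix are relative to standard Gaussian measure.

We use three standard facts.

- **Gaussian concentration.** A $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\Lambda\sqrt{2t}$ with probability at most $e^{-t}$.
- **Laurent–Massart [14].** For $w_s\ge0$ and independent standard normals $G_s$, we have $|\sum_s w_s(G_s^2-1)|\le2|w|\sqrt t+2\|w\|_\infty t$ with probability at least $1-2e^{-t}$.
- **Araki–Yamagami [15].** The map $A\mapsto(A^TA)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm.

### A.1 The original mechanism

**Proof of Proposition 2.** Let $\Delta=|x-x'|\in(0,1]$ and $g=\sqrt d\,\mathbf U^T(x-x')/\Delta\sim\mathcal N(0,I_{m'})$. After subtracting $a'$, we compare $(\mathbf U,\Delta g/\tau+V)$ with $(\mathbf U,V)$. This pair arises from the pair with $\Delta=1$ by the post-processing $y\mapsto\Delta y+\sqrt{1-\Delta^2}\,V'$, with fresh standard Gaussian $V'$. So $\Delta=1$ is the worst case, and it is attained.

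Under the first law, the log-likelihood ratio is then

$$Z=\langle g,V\rangle/\tau+|g|^2/(2\tau^2), \tag{3}$$

and the least admissible $\delta$ is $\mathbb E(1-e^{\epsilon-Z})_+$. Each pair $(g_j,V_j)$ contributes a quadratic form with trace $1/(2\tau^2)$ and determinant $-1/(4\tau^2)$. Its eigenvalues are $1/(2(\alpha_*-1))$ and $-1/(2\alpha_*)$. Diagonalizing gives the stated law of $Z$. ∎

### A.2 Sign rules

**Lemma 1.** For a sign rule of order $r$, Algorithm 1 is well defined and $r$-faithful. Given $\mathbf U$, the row $Y$ has density

$$p_x(y)=e^{-|a|^2/2}\,f(b_J)\prod_{s\in J}\cosh u_s\prod_{s\notin J}e^{u_s},\qquad u_s=\langle a_s,y_s\rangle. \tag{4}$$

*Proof.* Fix the magnitudes $|u_s|$, and hence $J$. Then $F$ is a multi-affine polynomial in $b$ in which every monomial of degree at most $r$ has coefficient $1$. For $|S|\le r$, averaging $F$ over the signs outside $S$ therefore gives $\prod_{s\in S}(1+b_s)$. The case $S=\emptyset$ shows that the probabilities in the algorithm sum to one.

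The output $y$ arises from the initial row $(\xi_sy_s)_s$ and the signs $\xi$. Summing over $\xi$ gives the density
$$\sum_\xi e^{\sum_s\xi_su_s-|a|^2/2}\,2^{-m}F(u)=F(u)\prod_se^{-|a_s|^2/2}\cosh u_s.$$
Since $(1+b_s)\cosh u_s=e^{u_s}$, this equals (4).

Each factor $e^{-|a_s|^2/2}\cosh u_s$ is an even probability density in $y_s$. Integrating out the blocks outside $S$, first over their signs, leaves $\prod_{s\in S}e^{u_s-|a_s|^2/2}$. This is the density of those blocks under $\mathcal M$. ∎

The choice $f_j\equiv1$ gives $f(b)=\prod_s(1+b_s)$ and reproduces $\mathcal M$. That product can vary greatly with the signs even when $|b|$ is small. The next lemma removes this variation by changing only the coefficients above degree $r$.

**Lemma 2.** Let $r\ge2$ and $K>0$. There are real coefficients with $f_0=\dots=f_r=1$, and a number $C_0>0$, such that
$$|f(b)/C_0-1|\le2.1K\qquad\text{whenever }|b|\le K/\sqrt r.$$
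For $b$ of length at most $m$, the value $f(b)$ can be computed in $O(rm)$ operations.

*Proof.* Put $N=\lceil r/2\rceil$ and $h=\sqrt{2r/N}/K$. Define
$$z_j=\mathrm ih(j-\tfrac12)\quad(1-N\le j\le N),\qquad \Omega(z)=\prod_j(z-z_j).$$
For a polynomial $P$, let $\mathcal IP$ be the value at $1$ of its Lagrange interpolant at the $2N+1$ nodes $0,z_{1-N},\dots,z_N$. Explicitly,
$$\mathcal IP=C_0\Big(P(0)+\sum_j\frac{\Omega(0)\,P(z_j)}{z_j(1-z_j)\Omega'(z_j)}\Big),\qquad C_0=\frac{\Omega(1)}{\Omega(0)}>0.$$

Set $f_l=\mathcal I(z^l)$. These numbers are real because the nodes are closed under conjugation, and they equal $1$ for $l\le2N$. By linearity $f(b)=\mathcal IP_b$, where $P_b(z)=\prod_s(1+zb_s)$. This gives the operation count.

For $1\le j\le N$,
$$\Big|\frac{\Omega(0)}{\Omega'(z_j)}\Big|=\frac h\pi\,\frac{\Gamma(N+\frac12)^2}{(N-j)!\,(N+j-1)!}\le\frac h\pi\prod_{l=1}^{j-1}\frac{N-l}{N+l}\le\frac h\pi e^{-j(j-1)/N}.$$
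Here we used $\Gamma(N+\frac12)^2\le(N-1)!\,N!$ and $\frac{1-y}{1+y}\le e^{-2y}$ for $0\le y<1$.

Because $z_j$ is imaginary, we have $|z_j(1-z_j)|\ge|z_j|^2$ and
$$|P_b(z_j)|\le e^{|z_j|^2|b|^2/2}\le e^{j(j-1)/N+1/(4N)}.$$
The conjugate nodes obey the same bounds. Since $P_b(0)=1$,
$$\Big|\frac{f(b)}{C_0}-1\Big|\le\frac{2e^{1/(4N)}}{\pi h}\sum_{j\ge1}\frac1{(j-\frac12)^2}=\pi e^{1/(4N)}\sqrt{\frac N{2r}}\;K.$$
For $r=2$ the coefficient of $K$ is $\pi e^{1/4}/2<2.1$. For $r\ge3$ it is at most $\pi e^{1/8}/\sqrt3<2.1$. ∎

**Proof of Theorem 1(a).** If $r\ge L$, use $J=\emptyset$, which reproduces $\mathcal M$. Apply (2) with $\alpha=1+2L/\epsilon\le3L/\epsilon$. The hypothesis gives $\alpha(\alpha-1)\le\tau^2/2$, so (2) is at most $3m'L/(\epsilon\tau^2)+\epsilon/2\le\epsilon$.

Now assume $r<L$, and put $K=\epsilon/7$.

*Step 1: the rule.* Take $f$ from Lemma 2, and let $J_0=\{s:|u_s|\le K/r\}$. Set $J=J_0$ if $|u_{J_0}|\le K/\sqrt r$, and $J=\emptyset$ otherwise. Since $|b_J|\le|u_J|$ and $2.1K\le0.3$, this is a sign rule.

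The signs outside $J$ are independent. Those in $J$ can be sampled by rejection from uniform signs, with acceptance probability at least $0.7/1.3$. This proves the claim about cost.

*Step 2: the density ratio.* Consider the norm
$$\|u\|_{(r)}=\max\{\langle w,u\rangle:\ \|w\|_\infty\le1,\ |w|\le\sqrt r\},$$
and suppose $\|u\|_{(r)}\le K$. Any $r$ of the magnitudes $|u_s|$ then sum to at most $K$. So fewer than $r$ indices lie outside $J_0$, and $\sum_{s\notin J_0}|u_s|\le K$.

Also $|u_{J_0}|\le K/\sqrt r$. Otherwise $w=\sqrt r\,u_{J_0}/|u_{J_0}|$ would be admissible and would give $\langle w,u\rangle>K$. Hence $J=J_0$.

If moreover $|a|\le K/\sqrt r$, then (4) and $0\le\ln\cosh v\le v^2/2$ give
$$-K-\frac{K^2}{2r}+\ln(1-2.1K)\le\ln\frac{p_x(y)}{C_0}\le K+\frac{K^2}{2r}+\ln(1+2.1K).$$
Let $E$ be the event that $\|u\|_{(r)},\|u'\|_{(r)}\le K$ and $|a|,|a'|\le K/\sqrt r$. On $E$, using $K\le1/7$,
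$$\ln\frac{p_x(y)}{p_{x'}(y)}\le2K+\frac{K^2}2+\ln\frac{1+2.1K}{1-2.1K}\le7K=\epsilon.$$

*Step 3: the probability of $E$.* Sign flips do not affect $E$, so we may compute its probability with $Y=a+V$. Put $t=\ln(6/\delta)\le1.2L$ and $\Lambda(c)=\max_{|S|=r}(\sum_{s\in S}|c_s|^2)^{1/2}$.

For each $c\in\{a,a'\}$, each of the following bounds fails with probability at most $e^{-t}$:
$$|c|\le D_1:=\frac{\sqrt{m'}+\sqrt{2t}}\tau,\qquad \Lambda(c)\le D_2:=\frac{\sqrt{rk}+\sqrt{2t+2r\ln(em/r)}}\tau,$$
$$\|(\langle c_s,V_s\rangle)_s\|_{(r)}\le\sqrt r\,|c|+\sqrt{2t}\,\Lambda(c).$$
All three follow from Gaussian concentration. The second uses a union bound over at most $(em/r)^r$ sets. For the third, condition on $\mathbf U$. The left side has mean at most $\sqrt r|c|$. It is $\Lambda(c)$-Lipschitz in $V$, because $\sum_sw_s^2|c_s|^2\le\Lambda(c)^2$ for every admissible $w$.

By the same Lipschitz bound, shifting $V$ by $a$ adds at most $D_1D_2$. So with probability at least $1-\delta$, we have $|a|,|a'|\le D_1$, and both $\|u\|_{(r)}$ and $\|u'\|_{(r)}$ are at most
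$$D_3:=\sqrt rD_1+(\sqrt{2t}+D_1)D_2.$$

The hypothesis says $\tau K\ge\frac{30}7\Psi_r$. In particular $D_1\le K/\sqrt r\le\sqrt{2t}/4$. Also
$$\ln(em/r)=\ln(em/t)+\ln(t/r)\le m/t+t/r.$$
Therefore
$$\begin{aligned}\tau D_3&\le\sqrt{rm'}+\sqrt{2rt}+\tfrac54\big(\sqrt{2rkt}+2\sqrt2\,t+2\sqrt{rm}\big)\\&\le3.5\sqrt{rm'}+3.5\sqrt{rkL}+4.25L\le\tau K.\end{aligned}$$
Thus $\Pr(E)\ge1-\delta$. ∎

### A.3 The sharp upper bounds

For $\nu>0$ put
$$A_0=\frac{\mathbb E(G-\nu)_+}{\varphi(\nu)},\qquad A_1=\frac\nu{\varphi(\nu)}.$$
These satisfy

$$A_0+A_1\Phi(-\nu)=1,\qquad A_1\varphi(\nu)=\nu,\qquad \frac{A_0+A_1}{A_0}=e^{\mathcal E(\nu)}. \tag{5}$$

The density $A_0+A_1\mathbf 1\{t>\nu\}$ is a Gaussian threshold tilt of the kind used in [8]. It has the same first two moments as $\mathcal N(\nu,1)$. This coincidence lets us turn it into a sign rule of order two.

**Lemma 3.** Let $H(v)=A_0+A_1\Phi((v-\nu^2)/\nu)$ and $f_j=H^{(j)}(0)$. Then $f_0=f_1=f_2=1$, and for $|b|<\nu$,
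$$\Big|f(b)-A_0-A_1\Phi\Big(\frac{\sum_sb_s-\nu^2}{\sqrt{\nu^2-|b|^2}}\Big)\Big|\le\frac{A_1\sum_s|b_s|^3}{3\sqrt{2\pi}\,(\nu^2-|b|^2)^{3/2}}.$$

*Proof.* The values of $f_0,f_1,f_2$ follow from (5) and $\varphi'(-\nu)=\nu\varphi(\nu)$. For $\lambda>0$, Fourier inversion gives

$$\Phi(v/\lambda)=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}(e^{\mathrm itv})\,e^{-\lambda^2t^2/2}\,\frac{dt}t. \tag{6}$$

Since $f(b)=\big[\prod_s(1+b_s\partial_v)H\big](0)$, differentiation under the integral yields
$$f(b)=A_0+\frac{A_1}2+\frac{A_1}\pi\int_0^\infty\operatorname{Im}\Big(e^{-\mathrm it\nu^2}\prod_s(1+\mathrm itb_s)\Big)e^{-\nu^2t^2/2}\,\frac{dt}t.$$

For real $z$ let $\psi(z)=(1+\mathrm iz)e^{-\mathrm iz-z^2/2}$. Then $|\psi|\le1$ and $\psi'(z)=-\mathrm iz^2e^{-\mathrm iz-z^2/2}$, so $|\psi(z)-1|\le|z|^3/3$. Consequently
$$\Big|\prod_s(1+\mathrm itb_s)-e^{\mathrm it\sum_sb_s+t^2|b|^2/2}\Big|\le e^{t^2|b|^2/2}\,\frac{t^3}3\sum_s|b_s|^3.$$
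Substitute this into the integral. The main term is evaluated by (6) with $\lambda^2=\nu^2-|b|^2$. The error is evaluated by $\int_0^\infty t^2e^{-\lambda^2t^2/2}dt=\sqrt{\pi/2}\,\lambda^{-3}$. ∎

**Proof of Theorem 2, upper bound.** Fix $\mu<\rho<\nu$ and a small $\eta>0$. Take $f$ from Lemma 3. Set $J=[m]$ if $|u|\le\rho$ and $\|u\|_\infty\le\eta$, and $J=\emptyset$ otherwise. In the first case
$$A_0-C\eta\le f(b)\le A_0+A_1+C\eta,$$
where $C$ depends only on $\rho$ and $\nu$. For small $\eta$ we therefore have a sign rule of order two.

Put $t=\ln(12m/\delta)=o(\sqrt m)$ and $D=(\sqrt k+\sqrt{2t})/\tau$. As $\tau^2\asymp mk$, we have $D\sqrt t\to0$. With probability at least $1-\delta$, both $c\in\{a,a'\}$ satisfy
$$|c|\le\frac{\sqrt{m'}+\sqrt{2t}}\tau=\mu+o(1),\qquad\max_s|c_s|\le D,\qquad\max_s|\langle c_s,V_s\rangle|\le D\sqrt{2t},$$
$$\Big|\sum_s\langle c_s,V_s\rangle^2-|c|^2\Big|\le2D|c|\sqrt t+2D^2t.$$
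The vector $(\langle c_s,a_s\rangle)_s$ then has norm at most $D|a|=o(1)$. Hence, uniformly in $x,x'$,
$$|a|\le\mu+o(1),\qquad|u|^2=|a|^2+o(1),\qquad\|u\|_\infty=o(1),$$
and the same holds with primes. Sign flips preserve these statements.

On this event both selection sets equal $[m]$, and $\sum_s\ln\cosh u_s=|a|^2/2+o(1)$. By (4),
$$\frac{p_x(y)}{p_{x'}(y)}\le e^{o(1)}\,\frac{A_0+A_1+C\eta}{A_0-C\eta}.$$
Let $\eta\downarrow0$ and then $\nu\downarrow\mu$. By (5), $\limsup\epsilon_2^*\le\mathcal E(\mu)$. ∎

**Proof of Theorem 3, upper bound.** Write $\mu=\kappa(\beta)/\sigma$. Fix $\nu>\mu$ and $\eta\in(0,1)$ with $(1-\eta)\nu>\mu$, and put $\epsilon=\mathcal E(\nu)$. Call a quantity *negligible* if it is $O(d^{-j})$ for every $j$, uniformly in $x$.

*Step 1: factorization.* Let $\lambda^2$ be the largest operator norm of a diagonal $k\times k$ block of $(\mathbf U^T\mathbf U)^{1/2}$. With negative powers taken on the range, put
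$$B=\lambda^{-1}\mathbf U^T(\mathbf{UU}^T)^{-1/4},\qquad z=\lambda(\mathbf{UU}^T)^{1/4}x/\sigma.$$
Then $Bz=a$, and the row blocks of $B$ satisfy $B_sB_s^T\preceq I$.

By orthogonal invariance,
$$\mathbb E(\mathbf U^T\mathbf U)^{1/2}=\frac{\mathbb E\|\mathbf U\|_*}{m'}I,\qquad\mathbb E(\mathbf{UU}^T)^{1/2}=\frac{\mathbb E\|\mathbf U\|_*}dI.$$
By [15] and Gaussian concentration, the bilinear form of either matrix at fixed unit vectors is within $d^{-0.4}$ of its mean, outside an event of negligible probability. Thus, outside such an event,
$$|z|=(\mu+o(1))|x|,\qquad\max_s|a_s|\le d^{-0.45}|x|.$$
On the exceptional event, output $a+V$. From now on fix a non-exceptional $\mathbf U$.

*Step 2: an approximately faithful law.* Draw $\zeta\in\mathbb R^d$ with density
$$1+\frac{|z|}{(1-\eta)\nu}\big(A_0+A_1\mathbf 1\{\langle z,\zeta\rangle>\nu|z|\}-1\big).$$
By (5), this is a probability density with values in $[A_0,A_0+A_1]$. Let $P_1$ be the law of
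$$\big(B_s\zeta+(I-B_sB_s^T)^{1/2}V_s\big)_s,$$
with $V$ independent of $\zeta$. Let $Q_1$ be the same law for standard Gaussian $\zeta$. Then $Q_1$ does not depend on $x$, and $A_0Q_1\le P_1\le(A_0+A_1)Q_1$.

Put $c_s=a_s/|z|$, or $c_s=0$ if $x=0$, so that $|c_s|=O(d^{-0.45})$. By Gaussian conditioning, block $s$ of $P_1$ has density
$$q_s(y)=1+\frac{|z|}{(1-\eta)\nu}\Big(A_0+A_1\Phi\Big(\frac{\langle c_s,y\rangle-\nu}{\sqrt{1-|c_s|^2}}\Big)-1\Big).$$
The target density is $p_s(y)=e^{\langle a_s,y\rangle-|a_s|^2/2}$. On $E_s=\{y:|\langle c_s,y\rangle|\le d^{-0.4}\}$, Taylor expansion and (5) give
$$q_s=1+\frac{\langle a_s,y\rangle}{1-\eta}+O(d^{-0.8}),\qquad p_s=1+\langle a_s,y\rangle+O(d^{-0.8}).$$

*Step 3: exact correction.* Define
$$e_s=\Big(\frac{p_s-(1-\eta)q_s}\eta-1\Big)\mathbf 1_{E_s}=O(d^{-0.8}).$$
The bracket has Gaussian mean zero. The complement of $E_s$ has negligible mass under each of the densities $1,p_s,q_s$. Hence the Gaussian mean $\bar e_s$ of $e_s$ is negligible.

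Let $P_0$ be the product law with block densities $1+e_s-\bar e_s$. Block $s$ of the mixture $(1-\eta)P_1+\eta P_0$ is within negligible total variation of $\mathcal N(a_s,I)$. Sample from this mixture, and pass each block through a maximal coupling with $\mathcal N(a_s,I)$. The resulting mechanism is exactly $1$-faithful. The last step changes the row with negligible probability.

*Step 4: privacy.* Let $Q_0=\mathcal N(0,I)$. Under both $P_0$ and $Q_0$, the variable $\ln(dP_0/dQ_0)$ is a sum of $O(d)$ independent terms of size $O(d^{-0.8})$ and mean $O(d^{-1.6})$. By Hoeffding's inequality, clipping $dP_0/dQ_0$ to $[e^{-\epsilon/2},e^{\epsilon/2}]$ changes $P_0$ by negligible total mass.

Up to negligible mass, the output law therefore lies between $Q$ and $e^\epsilon Q$, where
$$Q=(1-\eta)A_0Q_1+\eta e^{-\epsilon/2}Q_0$$
does not depend on $x$. Averaging over $\mathbf U$ gives $(\epsilon,\delta')$-DP with $\delta'$ negligible, and eventually $\delta'\le d^{-C}\le\delta$. Let $\nu\downarrow\mu$. ∎

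## Appendix B. Other Omitted Proofs

For the lower bounds, all records except the first are zero. We write $x$ for the first record and $Y$ for the first output row divided by $\sigma$.

### B.1 The finite-parameter lower bound

**Proof of Theorem 1(b).**

*Step 1: a test on $r$ slices.* Keeping only the first $r$ slices reproduces $\mathcal M$ with $rk$ columns. By Proposition 2 and (3),
$$\delta\ge(1-e^{-\epsilon})\Pr(Z\ge2\epsilon)\ge\frac\epsilon2\Pr(|g|G\ge2\epsilon\tau),$$
where $g\sim\mathcal N(0,I_{rk})$ is independent of $G$.

We have $\Pr(G\ge t)\ge e^{-t^2}/4$ for $t\ge0$. To see this, restrict a planar Gaussian to radius at least $\sqrt2t$ and angle in $[-\pi/4,\pi/4]$. The Paley–Zygmund inequality gives $\Pr(|g|\ge\sqrt{rk}/2)\ge3/16$. With $t=\sqrt L/2$, these bounds yield
$$\Pr\big(|g|G\ge t\max(t,\sqrt{rk}/2)\big)\ge\tfrac3{64}e^{-2t^2}=\tfrac3{64}\sqrt\delta.$$
If $8\epsilon\tau\le\max(L,\sqrt{rkL})$, we obtain $\sqrt\delta\ge3\epsilon/128$. This contradicts $\delta\le(\epsilon/10)^4$. Hence

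$$\max(L,\sqrt{rkL})\le8\epsilon\tau. \tag{7}$$

*Step 2: Gaussian moments.* Let $l\in\{1,2,4,\dots\}$ be the largest power of two not exceeding $\min(r/2,L/(2\ln3))$. Then
$$2l\le r,\qquad3^l\le\delta^{-1/2},\qquad l\ge\min(r,L)/5.$$
For $c>0$ put $M_j(c)=\mathbb E(G+c)^j$. The recurrence $M_j=cM_{j-1}+(j-1)M_{j-2}$ gives $cM_{j-1}\le M_j\le(c+j/c)M_{j-1}$. Also $M_l$ is convex on $(0,\infty)$, with derivative $lM_{l-1}$. It follows that for $c\ge\sqrt l$ and $v\ge0$,

$$M_{2l}(c)\le3^lM_l(c)^2,\qquad M_l(\sqrt l+v)\ge\big(1+v\sqrt l/2\big)M_l(\sqrt l). \tag{8}$$

*Step 3: a polynomial test on all slices.* Let $P$ and $Q$ be the laws of $(\mathbf U,Y)$ when the first record is a unit vector $x$ and $0$, respectively. With $a=\mathbf U^Tx/\sigma$, define
$$h=\frac{(\langle a,Y\rangle/|a|+\sqrt l)^l}{M_l(\sqrt l+|a|)}.$$
Given $\mathbf U$, the polynomials $h$ and $h^2$ have degree at most $r$ in $Y$. Their conditional means are therefore the same as under $\mathcal M$. By (8),
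$$\mathbb E_Ph=1,\qquad\mathbb E_Ph^2,\ \mathbb E_Qh^2\le3^l,\qquad\mathbb E_Qh\le\mathbb E\frac1{1+|a|\sqrt l/2}.$$
Moreover $\mathbb E_Q|h|\le2\mathbb E_Qh$. For even $l$ this holds because $h\ge0$. For $l=1$ it follows from conditional Cauchy–Schwarz.

The densities $p,q$ of $P,Q$ with respect to $P+Q$ satisfy
$$|p-q|\le(e^\epsilon-1)q+(p-e^\epsilon q)_++(q-e^\epsilon p)_+.$$
The last two terms have mass at most $\delta$ and are bounded by $p$ and $q$, respectively. Integrating against $|h|$ and applying Cauchy–Schwarz,
$$1\le(2e^\epsilon-1)\mathbb E_Qh+2\sqrt{3^l\delta}\le(1+3.5\epsilon)\mathbb E_Qh+\epsilon/5.$$
Thus $\mathbb E_Qh\ge1/(1+5\epsilon)$.

Since $m'\ge2$, we have $\mathbb E|a|^{-1}\le2\tau/\sqrt{m'}$. (The mean is $\tau\sqrt{\pi/2}$ for $m'=2$, and at most $\tau/\sqrt{m'-2}$ otherwise.) The function $1/(1+|a|\sqrt l/2)$ is concave and increasing in $|a|^{-1}$. Jensen's inequality therefore gives
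$$\mathbb E_Qh\le\frac1{1+\sqrt{lm'}/(4\tau)}.$$
Hence $\sqrt{lm'}\le20\epsilon\tau$, and so $\sqrt{m'\min(r,L)}\le45\epsilon\tau$. Together with (7), this gives $\Psi_r\le61\epsilon\tau$. ∎

### B.2 The sharp lower bounds

The optimality theorem of [8] assumes pure privacy between all pairs of inputs. We need a version with $\delta>0$ in which only inputs at distance at most one are compared.

**Lemma 4.** Fix $\nu>0$. Consider a sequence of $(\mathcal E(\nu),\delta)$-DP mechanisms with $d\to\infty$ and $\delta\to0$. Let $x$ be uniform on the unit sphere, and let $w\in\mathbb R^d$ be a function of the output with $\limsup\mathbb E|w|^2\le1$. Put $S=\sqrt d\langle x,w\rangle$. If $\mathbb ES^2$ is bounded, or if $d\delta\to0$, then $\limsup\mathbb ES\le\nu$.

*Proof.* Write $\epsilon=\mathcal E(\nu)$ and $w=Rv$, with $R\ge0$ and $|v|=1$. Given $x$, draw a uniform unit vector $\zeta\perp x$ independently of the output. Put $x'=x/2+\sqrt3\zeta/2$, and define
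$$T=\sqrt d\langle x,v\rangle,\qquad W=\sqrt d\langle\zeta,v\rangle,\qquad T'=\sqrt d\langle x',v\rangle=\tfrac12T+\tfrac{\sqrt3}2W.$$
The pair $(x,x')$ is exchangeable and $|x-x'|=1$. Privacy therefore gives, for every measurable $0\le h\le1$,

$$\mathbb Eh(R,T,T')\le e^\epsilon\,\mathbb Eh(R,T',T)+\delta. \tag{9}$$

*Step 1: tightness.* Given $x$ and the output, $W$ is distributed as $\sqrt{d-T^2}$ times a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Hence $\mathbb EW^4\le4$.

On the event $\{|T'|\ge|T|,\ |T'|>M\}$ we have $\sqrt3|W|=|2T'-T|>M$. This event has probability at most $36M^{-4}$. Applying (9) to its mirror image gives
$$\Pr(|T|>M)\le36(1+e^\epsilon)M^{-4}+\delta.$$
So $(R,T,W)$ is tight.

The variables $S=RT$ are also uniformly integrable. This is immediate if $\mathbb ES^2$ is bounded. Otherwise, $|T|\le\sqrt d$ and the tail bound give $\mathbb E[T^2;|T|>M]\le O(M^{-2})+d\delta$. Then $T^2$ is uniformly integrable, and Cauchy–Schwarz gives the claim.

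*Step 2: the limit.* Pass to a subsequence along which $\mathbb ES$ tends to its upper limit and $(R,T,W)$ converges in law. Use the same letters for the limit. There $W$ is standard normal and independent of $(R,T)$, and $\mathbb ER\le1$. Inequality (9) holds with $\delta=0$ for continuous $h$, and hence for all nonnegative measurable $h$.

Given $(R,T)$, the variable $T'$ has Lebesgue density $\varphi(t')\Pi(T,t')$. Here $\Pi$ is the standard bivariate normal density with correlation $1/2$, divided by the product of its marginals. It is positive and symmetric. Choosing
$$h(R,t,t')=\frac{R\,(t-\nu)_+(\nu-t')_+}{\Pi(t,t')}$$
yields
$$\mathbb E[R(T-\nu)_+]\;\mathbb E(\nu-G)_+\le e^\epsilon\,\mathbb E[R(\nu-T)_+]\;\mathbb E(G-\nu)_+.$$
By the definition of $\mathcal E$, we have $\mathbb E(\nu-G)_+=e^\epsilon\,\mathbb E(G-\nu)_+$. Therefore $\mathbb E[R(T-\nu)]\le0$, and $\mathbb E[RT]\le\nu$. ∎

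Since $\mathcal E$ is continuous and strictly increasing, Lemma 4 reduces each remaining lower bound to a choice of $w$. If an admissible $w$ has $\mathbb ES\to\mu$, then no subsequence of the mechanisms can be $(\mathcal E(\nu),\delta)$-DP with $\nu<\mu$.

**Proof of Theorem 2, lower bound.** Take $w=\mathbf UY/\sqrt{m'}$, so that $S=\tau\langle a,Y\rangle/\sqrt{m'}$. By $2$-faithfulness, $Y$ has mean $a$ and covariance $I$ given $(x,\mathbf U)$. Using $\mathbb E(\mathbf{UU}^T)^2=m'(m'+d+1)d^{-2}I$, we obtain
$$\mathbb E|w|^2=1+\frac{m'+d+1}{d\tau^2}\to1,\qquad\mathbb ES=\frac{\sqrt{m'}}\tau\to\mu,\qquad\mathbb ES^2=1+\frac{m'+2}{\tau^2}=O(1).$$
Lemma 4 gives $\liminf\epsilon_2^*\ge\mathcal E(\mu)$. ∎

**Proof of Theorem 3, lower bound.** Take $w=(\mathbf{UU}^T)^{-1/2}\mathbf UY/\sqrt{m'}$. The matrix $(\mathbf{UU}^T)^{-1/2}\mathbf U$ is a partial isometry. By $1$-faithfulness,
$$\mathbb E|w|^2\le\frac{\mathbb E|Y|^2}{m'}=1+\tau^{-2}\to1,\qquad\mathbb ES=\frac{\mathbb E\|\mathbf U\|_*}{\sigma\sqrt{dm'}}\to\frac{\kappa(\beta)}\sigma.$$
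Since $d\delta\to0$, Lemma 4 gives $\liminf\epsilon_1^*\ge\mathcal E(\kappa(\beta)/\sigma)$. ∎
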